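# Statistical Limits of Softmax Self-Attention: Faster Rates via Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the excess risk of an $L$-layer softmax self-attention network can be when its weights are learned from $n$ samples of a Gaussian linear model. Goel, Soltanolkotabi and Bartlett showed that their algorithm Hera-PSD reaches excess risk $\tilde O(1/n)$ at every depth. Their bound does not vanish for noiseless labels, although the regression map is then known exactly. We show that this floor is real for Hera-PSD, and we determine how far other choices of weights can lower it. For scalar tokens, the noiseless minimax excess risk is of order $L^{-2}n^{-\min(L,3)}$, with absolute constants, at every depth. The second and third layers each gain a factor of $n$, and no later layer changes the exponent. In every dimension $d\ge2$, the noiseless minimax excess risk is instead $n^{-2^{\Theta(L)}}$. Label noise adds the usual least-squares term to both rates. The scalar lower bound comes from the Schwarzian derivative of the variance recursion. The upper bound for $d\geq2$ comes from a network that reversibly whitens part of its input, with no spare coordinates.

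## 1. Introduction

A self-attention layer transforms each token using the other tokens in its context. On an infinite Gaussian context this transformation is linear, and its matrix depends on the covariance of the context [CACP25]. This dependence is an obstacle when the task is to apply one fixed linear map: the weights must be calibrated to a covariance that the learner sees only through the training set.

Goel, Soltanolkotabi and Bartlett [GSB26] analyze this task for networks of arbitrary depth. Hera-PSD converges geometrically to a statistical floor of order $1/n$, up to logarithms, and the floor does not grow with depth. Their theorem leaves three questions open.

First, the floor stays positive when the label noise is zero. Is this an artifact of the proof? Second, their regularizer keeps all layers but the last close to the identity. Can a network that makes full use of its layers do better? Third, if it can, what is the best rate at each depth? We answer these questions for the same architecture, data model and risk.

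### 1.1 Main Contributions

We first show that the floor of Hera-PSD cannot be removed. Any estimator whose hidden layers are as small as those of Hera-PSD has excess risk of order at least $d^2/n$, at every depth and even without label noise (Theorem 1).

We then allow arbitrary weights. For $d=1$ and noise variance $\omega^2$, the minimax excess risk is of order
$$\frac{\omega^2}{n}+\frac1{L^2\,n^{\min(L,3)}}$$
(Theorem 2). The constants are absolute, so $L$ may grow with $n$ at any speed. The main difficulty is that a deep network can oscillate exponentially many times within the confidence interval for the input variance.

The barrier at exponent three disappears as soon as the tokens have a second coordinate. For every $d\ge2$, the best exponent grows exponentially with depth (Theorem 3). To our knowledge, no rate faster than $1/n$ was previously known for this problem at any depth.

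Our upper bounds use explicit estimators, and we do not claim that gradient descent finds them. For $d\ge2$ we determine the exponent only up to the base of the exponential.

## 2. Related Work

**Self-attention on Gaussian tokens.** The linearity of softmax attention on Gaussian contexts appears in [CACP25]. The error of this limit at finite context length is studied in [BB25, Yan26]. We work in the limit, where the only error comes from learning the weights. Zhang, Frei and Bartlett [ZFB24] showed that a trained linear attention layer is sensitive to shifts of the covariance. Here the shift is the sampling error of the training set. Alcalde, Ji and Zuazua [AJZ26] steer one known Gaussian to another using attention and affine layers, and Marcotte and Bruna [MB26] interpolate finitely many sequences. Our problem requires one network to be accurate on a continuum of covariances.

**Depth in in-context regression.** Transformers with working coordinates can run Newton's iteration [FCJS24]. Gatmiry et al. [GSR+24] prove depth lower bounds by rescaling the input and bounding the degree of the resulting polynomial. The lower bound in Theorem 3 adapts their idea. For scalar tokens that method gives the exponent $(3^L-1)/2$, whereas the correct exponent is $\min(L,3)$.

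**One-dimensional dynamics.** The chain rule for the Schwarzian derivative and its convexity consequences are standard tools for interval maps [Sin78, dMvS93]. Our Lemma D.4 was suggested by Lavrentiev's inequality for non-overlapping domains. We prove it directly.

**Reversible computation.** Our construction combines Newton–Schulz orthogonalization [BB71] with uncomputation [Ben73], in registers that already hold data, as in [BC92]. A momentum term makes the iteration invertible, as in [SABP21]. The additional issue here is that the registers are modified before the computation is undone, so the inverse must be stable.

## 3. Model

### 3.1 Data model

We observe $n$ independent pairs in $\mathbb R^d\times\mathbb R^d$,
$$x_i\sim\mathcal N(0,\Sigma),\qquad y_i=\Phi x_i+z_i,\qquad z_i\sim\mathcal N(0,\omega^2I),$$
with $z_i$ independent of $x_i$ and $0\le\omega\le1$. The theorem of [GSB26] assumes that $X_\star=(\Phi-I)\Sigma^{1/2}$ is symmetric positive definite. We use a well-conditioned class of such models:
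$$\mathcal P=\{(\Phi,\Sigma):\ I\preceq\Sigma^{1/2}\preceq2I,\ \ X_\star=X_\star^\top,\ \ I\preceq X_\star\preceq2I\}.$$
It contains $(2I,\Sigma)$ whenever $I\preceq\Sigma\preceq4I$.

Throughout, $\|\cdot\|$ is the operator norm, and $c,C$ are positive absolute constants that may change between lines. The symbol $\asymp$ hides only absolute constants. We always assume $n\ge C_0d^2$ for a sufficiently large absolute constant $C_0$.

### 3.2 Residual self-attention

The weights are $\theta=\{U^{(\ell)},V^{(\ell)}\}_{\ell=1}^L$, all of size $d\times d$. In the population network, layer $\ell$ sends a token $\xi$ to
$$\xi+U^{(\ell)}\,\frac{\mathbb E[\xi'\exp(\xi^\top V^{(\ell)}\xi')]}{\mathbb E[\exp(\xi^\top V^{(\ell)}\xi')]},$$
where $\xi'$ is an independent token entering that layer. If $\xi'\sim\mathcal N(0,\Gamma)$, the ratio equals $\Gamma V^{(\ell)\top}\xi$. The token after layer $\ell$ is therefore $F^{(\ell)}\Sigma^{-1/2}x$, where
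$$F^{(0)}=\Sigma^{1/2},\qquad F^{(\ell)}=\big(I+U^{(\ell)}F^{(\ell-1)}F^{(\ell-1)\top}V^{(\ell)\top}\big)F^{(\ell-1)}.\tag{1}$$
Write $F^{(L)}=\Psi_\theta(\Sigma)\Sigma^{1/2}$. The excess risk bounded in [GSB26, Theorem 1] is
$$\mathcal E(\theta)=\tfrac12\big\|(\Psi_\theta(\Sigma)-\Phi)\Sigma^{1/2}\big\|_F^2.$$
We call $\theta$ *$\eta$-accurate* at $(\Phi,\Sigma)$ if $\mathcal E(\theta)\le\eta^2/2$. On $\mathcal P$, this implies $\|\Psi_\theta(\Sigma)-\Phi\|_F\le\eta$.

### 3.3 Minimax risk

An estimator $\hat\theta$ is any measurable function of the sample. The guarantee of [GSB26] holds with high probability, so we define
$$\mathfrak M_L=\inf\Big\{v:\ \text{some }\hat\theta\text{ satisfies }\ \Pr[\mathcal E(\hat\theta)\le v]\ge\tfrac78\ \text{ for every model in }\mathcal P\Big\}.$$
Let $\mathfrak M_L^\circ$ be the same quantity for estimators that obey
$$\sum_{\ell<L}\|U^{(\ell)}\|\,\|V^{(\ell)}\|\le\frac1{128}.\tag{2}$$
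Condition (2) does not restrict the last layer.

## 4. Reparameterization

Without label noise, the sample determines $\Phi$ exactly but determines $\Sigma$ only approximately. The learner must make $\Psi_\theta$ nearly constant on a confidence region for $\Sigma$. We introduce coordinates suited to this problem.

### 4.1 Scalar tokens

Let $d=1$, and put $s=\Sigma$ and $a_\ell=U^{(\ell)}V^{(\ell)}$. Layer $\ell$ acts on the variance by $f_\ell(s)=s(1+a_\ell s)^2$. Set $g_0(s)=s$, $g_\ell=f_\ell\circ g_{\ell-1}$ and
$$g(s)=g_L(s)=s\,\Psi_\theta(s)^2.$$
At a point $s>0$ with $g'(s)\ne0$, every $g_\ell(s)$ is positive. There we define
$$\rho_\ell=\frac{sg_\ell'}{g_\ell},\qquad \alpha_\ell=\frac{a_\ell g_{\ell-1}}{1+a_\ell g_{\ell-1}},\qquad r_\ell=1+2\alpha_\ell,\qquad\beta_\ell=\frac{3\alpha_\ell}{r_\ell}.$$
Thus $\rho_\ell$ is the relative sensitivity of the variance after layer $\ell$ to the input variance. Differentiation gives
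$$\rho_0=1,\qquad \rho_\ell=r_\ell\rho_{\ell-1},\qquad \Delta_\ell:=\rho_\ell-\rho_{\ell-1}=2\alpha_\ell\rho_{\ell-1}.$$

Let $Q_f=\frac32(f''/f')^2-f'''/f'$ be the negative of the Schwarzian derivative. Away from critical points,
$$Q_{f\circ u}=(Q_f\circ u)(u')^2+Q_u,\qquad \big(|f'|^{-1/2}\big)''=\tfrac12Q_f\,|f'|^{-1/2}.\tag{3}$$
A cubic with critical points $c_1,c_2$ satisfies
$$\frac{f''}{f'}=\sum_i\frac1{s-c_i},\qquad Q_f=\sum_i\frac1{(s-c_i)^2}+\frac12\Big(\sum_i\frac1{s-c_i}\Big)^2.\tag{4}$$
If $a_\ell\neq0$, the critical points of $f_\ell$ are $-1/a_\ell$ and $-1/(3a_\ell)$. Both are real, so $Q_g\ge0$. The definitions and the chain rule now give
$$\Psi_\theta(s)=\prod_\ell\frac1{1-\alpha_\ell}=\prod_\ell\frac2{3-r_\ell},\tag{5}$$
$$\frac{sg''}{g'}=\sum_\ell\rho_{\ell-1}(\alpha_\ell+\beta_\ell)=2(\rho_L-1)-\frac32\sum_\ell\frac{\Delta_\ell^2}{\rho_\ell},\tag{6}$$
$$s^2Q_g=\sum_\ell\rho_{\ell-1}^2\Big[\alpha_\ell^2+\beta_\ell^2+\tfrac12(\alpha_\ell+\beta_\ell)^2\Big].\tag{7}$$
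Conversely, every path $\rho_0=1,\rho_1,\dots,\rho_L$ of nonzero numbers with ratios $r_\ell\ne3$ occurs at $s=1$. To realize it, choose the $a_\ell$ in order so that $1+a_\ell g_{\ell-1}(1)=2/(3-r_\ell)$.

### 4.2 Vector tokens

By (1), a layer is a map $\mathsf A(F)=F+UFF^\top V^\top F$ on $d\times d$ matrices. For invertible $T$, the conjugate $F\mapsto T^{-1}\mathsf A(TF)$ is the layer with weights $T^{-1}UT$ and $T^\top VT$. We may therefore describe each layer in its own basis.

Split the rows as $F=(X;Y;Z)$, where $X=P_1F$ and $Y=P_2F$ have $m$ rows each and $Z$ may be empty. For any $m\times m$ matrices $A,B$, the following maps are layers:
$$(X;Y;Z)\mapsto(X;\ Y\pm\tfrac12XX^\top X;\ Z),\tag{8}$$
$$(X;Y;Z)\mapsto(X;\ (I+AXX^\top B)Y;\ Z).\tag{9}$$
For (8), take $U=\pm\frac12P_2^\top P_1$ and $V^\top=P_1^\top P_1$. For (9), take $U=P_2^\top AP_1$ and $V^\top=P_1^\top BP_2$. The two signs in (8) give exact inverses of each other.

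## 5. Minimax Rates

We begin with the weights that Hera-PSD produces. Tune it for $\mathcal P$, using the lower bound $1$ on $\sigma_{\min}(\Sigma^{1/2})$. On the event of its convergence theorem, [GSB26, Appendix C] shows that the lifted factors and whitening maps of every iterate satisfy
$$\sum_{\ell<L}\|\tilde U^{(\ell)}\|\|\tilde V^{(\ell)}\|\le\frac1{1024},\qquad\|(T^{(\ell-1)})^{-1}\|\le2.$$
Its raw weights obey $\|U^{(\ell)}\|\|V^{(\ell)}\|\le\|\tilde U^{(\ell)}\|\|\tilde V^{(\ell)}\|\|(T^{(\ell-1)})^{-1}\|^3$. Hence every iterate satisfies (2).

**Theorem 1 (The floor of Hera-PSD).** *For all $d,L\ge1$ and $0\le\omega\le1$,*
$$\mathfrak M_L^\circ\asymp\frac{d^2}n.$$

*Proof overview.* A single layer that fits $\Phi=2I$ satisfies $U\Sigma V^\top\approx I$, so its weights encode an estimate of $\Sigma$. Under (2), the hidden layers are too weak to cancel this dependence. Appendix A gives the proof.

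In particular, the dependence on $n$ in [GSB26] is tight for Hera-PSD up to logarithms, even with noiseless labels. The next two theorems remove condition (2).

**Theorem 2 (Scalar tokens).** *Let $d=1$. For all $L\ge1$ and $0\le\omega\le1$,*
$$\mathfrak M_L\asymp\frac{\omega^2}n+\frac1{L^2\,n^{\min(L,3)}}.$$

*Proof overview.* The target variance map $s\mapsto\Phi^2s$ has zero Schwarzian derivative. Identities (5) and (7) force $Q_g\ge c/L$ wherever the network amplifies its input by a fixed factor. A monotone $g$ therefore errs by $ch^3/L$ on an interval of length $h\asymp n^{-1/2}$. To handle oscillation, we show that very short monotone pieces are rarely accurate, and that accurate longer pieces must lie far apart. For the upper bound, we choose a path $(\rho_\ell)$ that returns to $1$, makes (6) vanish, and has $\sum\Delta_\ell^2\le C/L$. Appendix B gives the proof.

**Theorem 3 (Vector tokens).** *Let $d\ge2$, $L\ge6$ and $0\le\omega\le1$. Put $k_L=\lceil2^{\lfloor L/6\rfloor-2}\rceil+1$. Then*
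$$c\,\frac{\omega^2d^2}n+\Big(\frac c{nd}\Big)^{(3^L-1)/2}\ \le\ \mathfrak M_L\ \le\ C\,\frac{\omega^2d^2}n+d\Big(\frac{Cd}n\Big)^{k_L}.$$
*The lower bound holds for all $d,L\ge1$. In particular, for $\omega=0$,*
$$n^{-3^L}\le\mathfrak M_L\le n^{-2^{L/6-4}}.$$

*Proof overview.* If one block of coordinates has known covariance, layers of type (9) apply a known linear map to another block. We create such a block with $K$ invertible Newton–Schulz steps, apply the map, and reverse the steps. The reversal amplifies errors, so we apply the map with two layers whose first-order errors cancel. Three rounds cover all coordinates. The lower bound holds because $\Psi_\theta$ is a polynomial with $\Psi_\theta(0)=I$. Appendix C gives the proof.

These theorems give the depth needed to match least squares. Suppose $\omega=n^{-a}$ with $a>0$. For $d=1$, two layers suffice when $a\le1/2$ and three suffice when $a\le1$. For $a>1$, the necessary and sufficient depth is of order $n^{a-1}$. For fixed $d\ge2$, $a\ge2$ and large $n$, it is of order $\log a$.

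## 6. Conclusion

The excess risk of a self-attention regressor has two sources. Label noise contributes a term that no depth can reduce. Uncertainty about the covariance contributes a second term, which is of order $1/n$ for Hera-PSD. Depth lowers this term to $L^{-2}n^{-\min(L,3)}$ for scalar tokens and to $n^{-2^{\Theta(L)}}$ in every higher dimension.

Three questions remain. First, the base of the exponential in Theorem 3 is only located between $2^{1/6}$ and $3$. Second, our six-layer network has bounded weights, but the deeper networks of Theorem 3 use weights that grow polynomially with $n$. We do not know the best exponent under a fixed norm bound. Third, our risk is the infinite-context risk of [GSB26]. A finite test context adds its own error, which we have not analyzed.

## References

[AJZ26] A. Alcalde, Z. Ji, E. Zuazua. Reachability and asymptotics of Gaussian Transformer dynamics. arXiv:2606.07600.

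[BB71] Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.*, 1971.

[BB25] E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. Preprint, 2025.

[BC92] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[Ben73] C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

[CACP25] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322.

[dMvS93] W. de Melo, S. van Strien. *One-Dimensional Dynamics.* Springer, 1993.

[DW13] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[FCJS24] D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.

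[GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.

[GSR+24] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.

[MB26] S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.

[SABP21] M. Sander, P. Ablin, M. Blondel, G. Peyré. Momentum residual neural networks. *ICML*, 2021.

[Sin78] D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, 1978.

[Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[Yan26] N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

[ZFB24] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

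---

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D contains the statistical reductions and two inequalities for the Schwarzian derivative.

## Appendix A. Proof of the floor for small hidden layers

### A.1 Lower bound

We verify the hypothesis of Lemma D.2(b) with $\eta=R/700$, where $R=d/(2\sqrt n)$. Suppose $\theta$ satisfies (2) and is $\eta$-accurate at both $(2I,\Sigma)$ and $(2I,\Sigma')$, with $I\preceq\Sigma,\Sigma'\preceq2I$. Put $\Delta=\|\Sigma-\Sigma'\|_F$. It suffices to show $\Delta\le7\eta$. Primes denote quantities computed at $\Sigma'$.

**Hidden layers.** Let $H_j=F^{(j)}\Sigma^{-1/2}$ and $w_j=\|U^{(j)}\|\|V^{(j)}\|$. Then $H_0=I$ and
$$H_j=H_{j-1}+U^{(j)}H_{j-1}\Sigma H_{j-1}^\top V^{(j)\top}H_{j-1}.$$
While $\|H_{j-1}-I\|\le1/32$, the increment has norm at most $2.2w_j$. By (2) and induction, $\|H_j-I\|\le1/32$ for all $j<L$. Subtracting the recursions at $\Sigma$ and $\Sigma'$ gives
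$$\|H_j-H_j'\|_F\le(1+7w_j)\|H_{j-1}-H'_{j-1}\|_F+1.1w_j\Delta.$$
For $H=H_{L-1}$, it follows that $\|H-H'\|_F\le1.1e^{7/128}\Delta/128\le\Delta/100$. Hence $\Gamma=H\Sigma H^\top$ satisfies $\|\Gamma\|\le2.13$ and
$$\|\Gamma-\Gamma'\|_F\ge(31/32)^2\Delta-4(33/32)\Delta/100\ge0.89\Delta.$$

**Last layer.** Write $\Psi_\theta(\Sigma)=2I+E$, where $\|E\|_F\le\eta\le1/32$. With $U=U^{(L)}$ and $V=V^{(L)}$, set
$$N=U\Gamma V^\top=(2I+E)H^{-1}-I.$$
The second expression gives $\|N-I\|\le3/31$ and $\|N-N'\|_F\le2.1\eta+0.022\Delta$. In particular $U$ and $V$ are invertible, and
$$(N'-N)N^{-1}=U(\Gamma'-\Gamma)\Gamma^{-1}U^{-1}.$$
This matrix is similar to the symmetric matrix $\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$. By Schur's inequality, the Frobenius norm of a matrix dominates the Euclidean norm of its eigenvalues. Therefore
$$0.4\Delta\le\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F\le\|(N'-N)N^{-1}\|_F\le2.4\eta+0.025\Delta.$$
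Thus $\Delta\le7\eta$, and $\mathfrak M_L^\circ\ge cd^2/n$.

### A.2 Upper bound

Take $\hat\Phi,\hat\Sigma$ from Lemma D.1. Set the hidden weights to zero, $U^{(L)}=(\hat\Phi-I)\hat\Sigma^{-1}$ and $V^{(L)}=I$. Then
$$\Psi_{\hat\theta}(\Sigma)-\hat\Phi=(\hat\Phi-I)(\hat\Sigma^{-1}\Sigma-I).$$
On the event of that lemma, this matrix has operator norm at most $C\sqrt{d/n}$. Hence $\mathcal E(\hat\theta)\le Cd^2/n$. ∎

## Appendix B. Proof of the scalar rate

We write $|G|$ for Lebesgue measure. A compact set $G\subset\mathbb R$ of positive measure contains $k$ points with consecutive gaps at least $|G|/k$. Indeed, take the smallest points $t$ at which $|G\cap(-\infty,t]|=(i-\frac12)|G|/k$, for $i=1,\dots,k$. We call them the *quantile points* of $G$.

### B.1 Lower bound at every depth

**Lemma B.1.** *There is an absolute constant $c_1>0$ with the following property. Let $0<h\le1/4$ and $\eta=c_1h^3/L$. For every scalar $L$-layer network, the set*
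$$G=\{s\in[1,1+h]:|g(s)-4s|\le\eta\}$$
*has measure at most $3h/4$.*

*Proof.* Suppose $|G|>3h/4$. The critical points of $g$ cut $[1,1+h]$ into open intervals, which we call *laps*. Set $\zeta=h/(100L)$ and $\lambda_0=\zeta/100$. Take $c_1$ small enough that $\eta\le\lambda_0$.

**Short laps.** If $g'(s)=0$, then $g_{\ell-1}(s)$ is a critical point of $f_\ell$ for some $\ell$. Hence $g$ has at most $2L$ critical values. Discard the points $s\in G$ for which $g(s)$ is within $\zeta$ of a critical value $v$. They satisfy $|4s-v|\le2\zeta$, so their total measure is at most $2L\zeta=h/50$.

Let $J$ be a lap with $|J|<\lambda_0$ whose endpoints are both critical. Let $\psi$ be the inverse of $g|_J$. Applying (3) to $g\circ\psi$ gives $Q_\psi\le0$. Thus $|\psi'|^{-1/2}$ is positive and concave, and $|\psi'|$ is convex.

If $s\in G\cap J$ was not discarded, then $g(J)$ contains $[g(s)-\zeta,g(s)+\zeta]$. Integrating $|\psi'|$ over this interval gives
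$$|J|\ge2\zeta\,|\psi'(g(s))|.$$
The images of these points lie in an interval of length $4|J|+2\eta\le6\lambda_0$. The points themselves therefore have measure at most $6\lambda_0|J|/(2\zeta)=3|J|/100$.

Including the two end laps, the laps shorter than $\lambda_0$ carry at most $h/50+3h/100+2\lambda_0<h/4$ of the measure of $G$.

Call a lap $J$ *good* if $|J|\ge\lambda_0$ and $|G\cap J|\ge|J|/4$. Laps that fail the second condition carry at most $h/4$. So the good laps have total length at least $h/4$.

**A point of small Schwarzian in each good lap.** Let $J$ be good, and let $s_1<\dots<s_6$ be quantile points of $G\cap\bar J$. Their gaps are at least $|J|/24$. Apply the mean value theorem on $[s_1,s_2]$, $[s_3,s_4]$ and $[s_5,s_6]$. This gives $u_1<u_2<u_3$, with gaps at least $|J|/24$, such that $|g'(u_i)-4|\le48\eta/|J|$. Since $\eta/|J|\le10^4c_1$ is small, $g$ is increasing on $J$.

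The function $w=(g')^{-1/2}$ is convex on $J$ by (3), and $|w(u_i)-\frac12|\le C\eta/|J|$. On each of $[u_1,u_2]$ and $[u_2,u_3]$, it lies above the extended chord of the other interval. Hence $w\ge\frac12-C\eta/|J|\ge\frac14$ on $[u_1,u_3]$.

The second divided difference of $w$ at the $u_i$ is at most $C\eta/|J|^3$. So some $t_J\in(u_1,u_3)$ has $w''(t_J)\le C\eta/|J|^3$, and (3) gives
$$Q_g(t_J)\le C\eta/|J|^3.\tag{10}$$
Also $g(t_J)\ge g(s_1)\ge3\ge2t_J$, so Lemma D.3 gives $Q_g(t_J)\ge c/L$. Comparing with (10) yields $|J|^3\le Cc_1h^3$. For small $c_1$, every good lap thus has length at most $h/64$.

**Separation of good laps.** Consider the good laps with length in $[\lambda,2\lambda)$. Any two of their points $t_J$ have a critical point between them. By Lemma D.4 and (10), they are at distance at least $c\sqrt{\lambda^3/\eta}$. The total length of these laps is therefore at most
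$$2\lambda\Big(1+Ch\sqrt{\eta/\lambda^3}\Big)\le2\lambda+Ch\sqrt{\eta/\lambda}.$$
Sum over $\lambda=2^i\lambda_0\le h/64$ with $i\geq0$. The good laps have total length at most
$$h/16+Ch\sqrt{\eta/\lambda_0}\le h/16+C\sqrt{c_1}\,h.$$
For small $c_1$ this is less than $h/4$, a contradiction. ∎

If $s\le2$ and $|\Psi_\theta(s)-2|\le\eta/10\le1$, then $|g(s)-4s|\le\eta$. Lemmas B.1 and D.2(a) therefore give $\mathfrak M_L\ge cL^{-2}n^{-3}$ for every $L$.

### B.2 Lower bounds for one and two layers

For $L=1$, condition (2) is vacuous, so Theorem 1 gives $\mathfrak M_1\ge c/n$.

For $L=2$, we claim that there is $c>0$ such that, for every $h\le1/4$ and every network,
$$\big|\{s\in[1,1+h]:|\Psi_\theta(s)-2|\le ch^2\}\big|\le3h/4.$$
Otherwise there is a sequence of counterexamples with $c\to0$. Each $\Psi_\theta$ has degree at most four. Lagrange interpolation at five quantile points bounds the $j$th derivative of $\Psi_\theta-2$ at $1$ by $Cch^{2-j}$, for $j=0,1,2$. Thus $g(1)\to4$, $g'(1)\to4$ and $g''(1)\to0$.

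At $s=1$ we obtain $\rho_2=r_1r_2\to1$. By (5), $(3-r_1)(3-r_2)\to2$, so $r_1+r_2\to8/3$. Along a subsequence, $r_1$ converges to a root $r$ of $r+1/r=8/3$. This root is positive and differs from $1$. The right side of (6) tends to $-\frac32(r-1)^2(1+1/r)\ne0$, while the left side tends to zero. This proves the claim, and Lemma D.2(a) gives $\mathfrak M_2\ge cn^{-2}$.

Lemma D.2 also gives $\mathfrak M_L\ge c\omega^2/n$. This completes the lower bound in Theorem 2.

### B.3 Matching construction

**Lemma B.2.** *For every $L\ge1$ and $\Phi\in[3/2,3]$, there is a scalar $L$-layer network such that*
$$|\Psi_\theta(s)-\Phi|\le\frac CL\,|s-1|^{\min(L,3)}\qquad\text{whenever }|s-1|\le c.$$

*Proof.* For $L=1$, take $a_1=\Phi-1$. For $L=2$, use the path $(1,r,1)$ at $s=1$, where $r\in(1,3)$ solves $3(r+1/r)=10-4/\Phi$. Then $\Psi_\theta(1)=\Phi$ by (5), and $\Psi_\theta'(1)=0$ because $\rho_2=1$. The weights depend continuously on $\Phi$, so Taylor's theorem gives the claim. Now let $L\ge3$.

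**The path.** If $L\ge11$, set $N=\lfloor(L-3)/2\rfloor$ and $\gamma=N^{-1/2}\le1/2$. Otherwise set $N=0$ and $\gamma=1$. The path descends from $1$ to $\gamma$ in $N$ equal steps. It then visits
$$\gamma x,\qquad-\gamma z,\qquad\gamma,$$
and returns to $1$ in $N$ equal steps. Any remaining layers are identities. We will choose $x\in[1,3)$ and $z>0$.

The two ramps contribute $\gamma\tau$ to $\sum\Delta_\ell^2/\rho_\ell$, for some $\tau\in[0,2]$. This holds because each of their $2N$ steps has size at most $1/N$ and ends at height at least $\gamma$.

A step from $\rho$ to $\rho'$ and its reverse together contribute the factor
$$\Big(1-\frac34\frac{(\rho-\rho')^2}{\rho\rho'}\Big)^{-1}$$
to (5). For $N>0$, the fractions $(\rho-\rho')^2/(\rho\rho')$ along one ramp sum to $\frac{1-\gamma}N(\frac1\gamma-1)\le\frac12$. So the ramps contribute a total factor $\Pi\in[1,2]$.

**The three middle layers.** Since $\rho_L=1$, expression (6) vanishes exactly when
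$$\tau+\frac{(x-1)^2}x-\frac{(x+z)^2}z+(1+z)^2=0,$$
or equivalently
$$\frac{x^2}z-z-z^2=\tau+\frac1x-x-1.$$
The left side decreases strictly from $+\infty$ to $-\infty$ on $z>0$. There is thus a unique solution $z(x,\tau)$. It is continuous on $[1,3]\times[0,2]$, so $c\le z\le C$. By (5),
$$\Psi_\theta(1)=\frac{8\Pi}{(3-x)(3+z/x)(3+1/z)}.$$
This is less than $1$ at $x=1$ and tends to infinity as $x\uparrow3$. Choose the smallest $x\ge1$ at which it equals $\Phi$. Then
$$g(1)=g'(1)=\Phi^2,\qquad g''(1)=0.$$
At $s=1$, the path also satisfies
$$c\le|r_\ell|\le C,\qquad|\rho_\ell|\le C,\qquad\sum_\ell|\Delta_\ell|\le C,\qquad\sum_\ell\Delta_\ell^2\le C/L.\tag{11}$$

**A neighborhood independent of depth.** Let $c_2$ be a small absolute constant. We show by induction that $\rho_\ell(s)/\rho_\ell(1)\in[\frac12,2]$ for $|s-1|\le c_2$. Assume this for all $j<\ell$. Then
$$u_j:=\log\frac{g_j(s)}{g_j(1)}=\int_1^s\rho_j(t)\frac{dt}t$$
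satisfies $|u_j|\le4c_2|\rho_j(1)|$. With $\alpha=\alpha_{j+1}(1)$, the definition of $\alpha_{j+1}$ gives
$$\alpha_{j+1}(s)-\alpha=\frac{\alpha(1-\alpha)(e^{u_j}-1)}{1+\alpha(e^{u_j}-1)}.$$
By (11), the denominator is at least $1/2$, and the whole expression has magnitude at most $Cc_2|\Delta_{j+1}(1)|$. Hence
$$|r_{j+1}(s)/r_{j+1}(1)-1|\le Cc_2|\Delta_{j+1}(1)|.$$
Multiplying over $j<\ell$ and using $\sum|\Delta_j|\le C$ closes the induction.

The same estimates give $|\alpha_\ell(s)|+|\beta_\ell(s)|\le C|\alpha_\ell(1)|$. By (7) and (11), $0\le Q_g(s)\le C/L$ on this neighborhood. There $g'=\rho_Lg/s$ is bounded above and below by positive constants.

By (3), $w=(g')^{-1/2}$ satisfies $|w''|\le C/L$, and $w'(1)=0$. It follows that $|g'(s)-\Phi^2|\le C(s-1)^2/L$, and so $|g(s)-\Phi^2s|\le C|s-1|^3/L$. Finally, $\Psi_\theta$ does not vanish on the neighborhood, so it equals $\sqrt{g(s)/s}$ there. ∎

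Take $\hat\Phi\in[3/2,3]$ and $\hat\Sigma$ from Lemma D.1. Build the network of Lemma B.2 for $\hat\Phi$, and divide each $a_\ell$ by $\hat\Sigma$. The resulting network multiplies its input by $\Psi_\theta(\Sigma/\hat\Sigma)$. On the event of Lemma D.1, $|\Sigma/\hat\Sigma-1|\le C/\sqrt n$ and $(\hat\Phi-\Phi)^2\le C\omega^2/n$. This gives the upper bound in Theorem 2. ∎

## Appendix C. Proof of the vector rate

### C.1 Scaling one block

We use the row blocks $F=(X;Y;Z)$ of Section 4.2.

**Lemma C.1.** *Let $\Lambda$ be an $m\times m$ diagonal matrix with $I\preceq\Lambda\preceq3I$. Let $K\ge0$, $k=\lceil2^{K-1}\rceil+1$ and $0<\epsilon\le1/320$. There is a network $\mathsf N$ with $2K+2$ layers such that*
$$\|\mathsf N(X;Y;Z)-(X;\Lambda Y;Z)\|\le(320\epsilon)^k$$
*for all inputs with $\|XX^\top-I\|\le\epsilon$ and $\|Y\|\le1$.*

*Proof.* Set $e_{-1}=1$. For $j\ge0$, set
$$e_j=\tfrac14(8\epsilon)^{2^j},\qquad\delta_j=e_j^2/e_{j-1}.$$
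Then $e_0=2\epsilon$, $e_{j+1}=4e_j^2$ and $0<\delta_j\le e_j\le1/4$.

**Bases.** Let $(p_j)$ and $(w_j)$ solve
$$v_{j+1}=(\tfrac32-\delta_j)v_j+\delta_jv_{j-1},\tag{12}$$
with $(p_{-1},p_0)=(1,1)$ and $(w_{-1},w_0)=(1,0)$. The coefficients are positive and the first exceeds one, so $p_j$ is nondecreasing. The bound $0\le w_j\le\delta_0p_j$ holds for $j=0,1$, and hence for all $j\ge0$.

Put $\kappa=w_K/p_K\in[0,e_0^2]$ and $q_j=w_j-\kappa p_j$. Define
$$\lambda_j(X;Y;Z)=p_jX+q_jY.$$
These linear maps also satisfy (12), and $q_K=0$. The vectors $(p_{-1},q_{-1})$ and $(p_0,q_0)$ are independent. Every consecutive pair is then independent, because $\delta_j\ne0$.

For $0\le j<K$, let $\mathsf H_j$ fix $Z$ and $\lambda_j(F)$, and subtract $\frac12\lambda_j(F)\lambda_j(F)^\top\lambda_j(F)$ from $\lambda_{j+1}(F)$. This is (8) in the basis $(\lambda_j,\lambda_{j+1})$. So $\mathsf H_j$ and $\mathsf H_j^{-1}$ are both layers.

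**Forward pass.** Let $F_0=F$ and $F_{j+1}=\mathsf H_j(F_j)$. Put $X_{-1}=\lambda_{-1}(F_0)$ and $X_j=\lambda_j(F_j)$ for $0\le j\le K$. Then $\lambda_{j-1}(F_j)=X_{j-1}$, and (12) gives
$$X_0=X-\kappa Y,\qquad X_{-1}=X_0+Y,\qquad X_{j+1}=\varphi(X_j)+\delta_j(X_{j-1}-X_j).\tag{13}$$
Here $\varphi(X)=\frac32X-\frac12XX^\top X$ is the Newton–Schulz map. We claim that
$$\|X_jX_j^\top-I\|\le e_j,\qquad\|X_{j-1}-X_j\|\le e_{j-1}\qquad(0\le j\le K).\tag{14}$$
For $j=0$, the first norm is at most $\epsilon+3\kappa\le2\epsilon$, and the second is $\|Y\|\le1$. For the inductive step, put $E_j=X_jX_j^\top-I$. Then
$$\varphi(X_j)\varphi(X_j)^\top=I-\tfrac34E_j^2+\tfrac14E_j^3\preceq I.$$
The last term in (13) has norm at most $e_j^2$. Hence $\|E_{j+1}\|\le e_j^2+2e_j^2+e_j^4\le e_{j+1}$. Also $\|X_j-X_{j+1}\|\le\frac12e_j\|X_j\|+e_j^2\le e_j$. This proves (14).

**Two middle layers.** Since $q_K=0$, we can write $F_K=(X_K/p_K;Y_K;Z)$. Put
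$$S=X_KX_K^\top=I+E,\qquad R=(I-\Lambda^{-1})^{1/2}.$$
Then $\|R\|<1$ and $\Lambda(I-R^2)=I$. Use two layers of type (9) to multiply the second block first by
$$I+(I-R)^{-1}SR=(I-R)^{-1}(I+ER),$$
and then by
$$I-\Lambda SR(I-R)=\Lambda(I-ER)(I-R).$$
The product is $\Lambda(I-(ER)^2)$. With $D=\operatorname{diag}(I,\Lambda,I)$, the state is now $D\tilde F_K$, where
$$\tilde F_K=\big(X_K/p_K;\ (I-(ER)^2)Y_K;\ Z\big).$$

**Reverse pass.** Apply the layers $F\mapsto D\,\mathsf H_j^{-1}(D^{-1}F)$ for $j=K-1,\dots,0$. The output is $D\tilde F_0$, where $\tilde F_0=(\tilde X;\tilde Y;Z)$ is the input whose forward pass ends at $\tilde F_K$.

Let $(\tilde X_j)$ be the sequence (13) for this input. Then $\tilde X_K=X_K$, and
$$\tilde X_{K-1}-X_{K-1}=-(ER)^2q_{K-1}Y_K=-(ER)^2\Big(X_{K-1}-\frac{p_{K-1}}{p_K}X_K\Big).$$
By (14) and $0<p_{K-1}\le p_K$, this difference has norm at most $3e_K^2$.

Define $b_K=0$, $b_{K-1}=3e_K^2$ and $b_{j-1}=10b_j/\delta_j$ for $0\le j<K$. Since $\delta_j=e_{j+1}/(4e_{j-1})$, the product telescopes:
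$$b_{-1}=3\cdot40^K\,\frac{e_0e_K}{e_{K-1}}.$$
For $K=0$ this equals $12\epsilon^2$. For $K\ge1$ it equals $\frac34\,40^K(8\epsilon)^k$, and $K\le k-1$. In both cases,
$$b_j\le b_{-1}\le(320\epsilon)^k/40\le1/40\qquad\text{for all }j.$$

We show by downward induction that $\|\tilde X_j-X_j\|\le b_j$. Both sequences satisfy
$$X_{j-1}=X_j+\delta_j^{-1}\big(X_{j+1}-\varphi(X_j)\big).$$
For $j\ge0$, the inductive hypothesis and (14) put $X_j$ and $\tilde X_j$ in the operator-norm ball of radius $2$. The map $\varphi$ is $8$-Lipschitz there. Hence
$$\|\tilde X_{j-1}-X_{j-1}\|\le b_j+\delta_j^{-1}(b_{j+1}+8b_j)\le b_{j-1}.$$

Finally, $Y=X_{-1}-X_0$ and $X=X_0+\kappa Y$. So $\|\tilde Y-Y\|\le2b_{-1}$ and $\|\tilde X-X\|\le3b_{-1}$. Therefore $\|D\tilde F_0-DF\|\le9b_{-1}\le(320\epsilon)^k$. ∎

### C.2 The estimator

Work on the event of Lemma D.1. Choose $\epsilon=C\sqrt{d/n}$ so that
$$(1-\epsilon/4)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon/4)\Sigma.$$
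Take $K=\lfloor L/6\rfloor-1$, so that $k=k_L$, and let $m=\lfloor d/2\rfloor$.

**Diagonalizing the target.** By construction, $\hat\Phi=I+AB^{-1}$ for some symmetric $A,B$ between $I$ and $2I$. The matrix
$$B^{-1/2}\hat\Phi B^{1/2}=I+B^{-1/2}AB^{-1/2}$$
is symmetric, with eigenvalues in $[3/2,3]$. Hence $\hat\Phi=T^{-1}\Lambda T$, where $\Lambda$ is diagonal and $T$ has singular values in $[2^{-1/2},1]$. By conjugation, it suffices to map $T\Sigma^{1/2}$ approximately to $\Lambda T\Sigma^{1/2}$.

Since $3m\ge d$, we can write $\Lambda=\Lambda_3\Lambda_2\Lambda_1$. The factors are diagonal and differ from $I$ on disjoint sets of at most $m$ coordinates.

**Three rounds.** The ideal input to round $i$ is $G_i\Sigma^{1/2}$, where $G_i=\Lambda_{i-1}\cdots\Lambda_1T$. The matrix $G_i$ is known, and its singular values lie in $[2^{-1/2},3]$.

For the second block, choose $m$ coordinates containing those on which $\Lambda_i\ne I$. For the first block, choose $m$ other coordinates, and let $G$ be the corresponding rows of $G_i$. Change basis by multiplying the first block by $(G\hat\Sigma G^\top)^{-1/2}$ and the second by $1/7$. This change and its inverse have norm at most $C$, and they commute with $\Lambda_i$.

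In this basis the ideal input satisfies $\|XX^\top-I\|\le\epsilon/2$ and $\|Y\|\le6/7$. So Lemma C.1 applies to every input $F$ within $c\epsilon$ of the ideal one. It supplies $2K+2$ layers that map each such $F$ to within $C(320\epsilon)^k$ of $\Lambda_iF$.

Since $k\ge2$ and $C_0$ is large, the accumulated error stays below $c\epsilon$ through all three rounds. The rounds use $6K+6\le L$ layers, and we set the remaining weights to zero. We obtain
$$\|F^{(L)}-\hat\Phi\Sigma^{1/2}\|\le C(320\epsilon)^k.$$
Consequently,
$$\mathcal E(\hat\theta)\le4\|\hat\Phi-\Phi\|_F^2+Cd(320\epsilon)^{2k}\le C\frac{\omega^2d^2}n+d\Big(\frac{Cd}n\Big)^{k_L}.$$

### C.3 Lower bound

By (1), the entries of $\Psi_\theta(sI)$ are polynomials in $s$. Their degree bounds obey $D_0=0$ and $D_\ell=3D_{\ell-1}+1$. So $p(s)=2-\Psi_\theta(sI)_{11}$ has degree at most $D=(3^L-1)/2$, and $p(0)=1$.

Let $h=1/(4\sqrt{nd})$. Suppose $|p|\le\eta$ on a subset of $[1,1+h]$ of measure greater than $3h/4$. The $D+1$ quantile points of this sublevel set have gaps at least $h/(3D)$. Lagrange interpolation at these points gives
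$$1=|p(0)|\le\eta\sum_{i=0}^D\frac{2^D}{i!\,(D-i)!}\Big(\frac{3D}h\Big)^D=\eta\,\frac{(12D/h)^D}{D!}\le\eta\Big(\frac{12e}h\Big)^D.$$
This is impossible for $\eta=(h/33)^D$. Lemma D.2(a) now gives $\mathfrak M_L\ge(c/(nd))^D$. The same lemma supplies the noise term.

For the last assertion of Theorem 3, note that $n\ge C_0d^2$ implies $c/(nd)\ge n^{-2}$, $Cd/n\le n^{-1/2}$ and $d\le n^{1/2}$. Also $k_L-1\ge2^{L/6-3}$. ∎

## Appendix D. Supporting lemmas

### D.1 Estimation and testing

Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Let $\hat\Phi$ be a point nearest to the least-squares estimate, in Frobenius norm, in the compact set of maps $\Phi$ occurring in $\mathcal P$. Here and above, ties are broken by a fixed measurable rule.

**Lemma D.1 (Sample event).** *For every model in $\mathcal P$, with probability at least $7/8$,*
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{d/n},\qquad\|\hat\Phi-\Phi\|_F^2\le C\omega^2d^2/n.$$

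*Proof.* The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [Ver10, Corollary 5.35]. Taking $t=3$ gives the first bound with probability at least $15/16$.

Given such covariates, the squared Frobenius error of least squares has mean $\omega^2d\operatorname{Tr}(\hat\Sigma^{-1})/n\le2\omega^2d^2/n$. Apply Markov's inequality with failure probability $1/16$. Projection at most doubles the Frobenius error. ∎

Let $\mathcal B(R)$ be the Frobenius ball of symmetric matrices with center $\frac32I$ and radius $R$. The next lemma is a standard volume argument; see [DW13].

**Lemma D.2 (Reduction to approximation).** *Fix a set of admissible weights. The minimax risk over this set is at least $\eta^2/2$ in either of the following cases.*

*(a) Let $h=1/(4\sqrt{nd})$. For every admissible $\theta$, the set of $s\in[1,1+h]$ for which $\theta$ is $\eta$-accurate at $(2I,sI)$ has measure at most $3h/4$.*

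*(b) Let $R=d/(2\sqrt n)$. For every admissible $\theta$, the set of $\Sigma\in\mathcal B(R)$ for which $\theta$ is $\eta$-accurate at $(2I,\Sigma)$ has Frobenius diameter at most $R/100$.*

*Moreover, $\mathfrak M_L\ge c\,\omega^2d^2/n$ for every $L$.*

*Proof.* Put a prior on $\mathcal P$. Suppose each fixed $\theta$ is accurate on a set of prior mass at most $p$. Suppose also that every sample law in the support has Kullback–Leibler divergence at most $\kappa$ from one law $P_0$.

Under the product of the prior and $P_0$, any estimator is accurate with probability at most $p$. The true joint law has divergence at most $\kappa$ from this product. By Pinsker's inequality and by data processing, the average success probability is at most
$$\min\Big\{p+\sqrt{\kappa/2},\ \frac{\kappa+\log2}{\log(1/p)}\Big\}.$$
It suffices to make this less than $7/8$. In (a) and (b) the law of $y$ given $x$ is fixed, so only the covariates contribute to $\kappa$.

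In (a), take the uniform prior, with $P_0$ at $s=1$. The divergence is $\frac{nd}2(s-1-\log s)\le ndh^2/4=1/64$. The first bound is less than $7/8$.

In (b), take the uniform prior, with $P_0$ at the center. Then $p\le100^{-d(d+1)/2}$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, we have $\kappa\le nR^2/2=d^2/8$. The second bound is less than $1/2$.

For the last claim, assume $\omega>0$. Take $\Sigma=I$, draw $X_\star$ uniformly from $\mathcal B(\omega R)$, and set $\eta=\omega R/100$. Again $p\le100^{-d(d+1)/2}$, and $\kappa\le n(\omega R)^2/(2\omega^2)=d^2/8$. ∎

### D.2 Two inequalities for the Schwarzian derivative

In both lemmas, $g$ is the variance map of a scalar $L$-layer network with arbitrary real weights.

**Lemma D.3 (Cost of amplification).** *If $s>0$, $g'(s)\ne0$ and $g(s)\ge2s$, then $s^2Q_g(s)\ge1/(36L)$.*

*Proof.* Suppose not. By (7) and Cauchy–Schwarz, $\sum_\ell|\rho_{\ell-1}\alpha_\ell|<1/6$. Since $\Delta_\ell=2\rho_{\ell-1}\alpha_\ell$, every $\rho_\ell$ exceeds $2/3$. Thus $\sum_\ell|\alpha_\ell|<1/4$. By (5),
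$$1/\Psi_\theta(s)=\prod_\ell(1-\alpha_\ell)>3/4.$$
Hence $g(s)<16s/9$, a contradiction. ∎

**Lemma D.4 (Cost of a critical point).** *Suppose $s<t$, $g'(s)g'(t)\ne0$, and $g'$ vanishes somewhere in $(s,t)$. Then*
$$\frac1{(t-s)^2}\le3\sqrt{Q_g(s)Q_g(t)}.$$

*Proof.* **One layer.** Let $f$ be a real cubic with distinct real critical points, and let $x\ne y$ be noncritical points. If a critical point lies between them, define $k_f(x,y)=(x-y)^{-2}$. Otherwise define
$$k_f(x,y)=\frac1{(x-y)^2}-\frac{f'(x)f'(y)}{(f(x)-f(y))^2}.$$
We claim that
$$k_f(x,y)\le3\sqrt{Q_f(x)Q_f(y)}.\tag{15}$$
If a critical point $v$ lies between $x$ and $y$, then (4) gives
$$\sqrt{Q_f(x)Q_f(y)}\ge\frac1{|x-v||y-v|}\ge\frac1{(x-y)^2}.$$

In the other case, affine changes of the argument and the value preserve (15), so we may take $f(x)=x^3-3x$. Put $A=|x^2-1|$, $B=|y^2-1|$ and $P=x^2+xy+y^2-3$. Direct calculation gives
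$$k_f(x,y)=\frac{x^2+4xy+y^2+3}{P^2},\qquad\sqrt{Q_f(x)Q_f(y)}=\frac{\sqrt{(4x^2+2)(4y^2+2)}}{AB}.$$
If $x,y\in(-1,1)$, then $-P\ge\frac32(A+B)\ge3\sqrt{AB}$. So $k_f\le1/(AB)$, which proves (15).

Otherwise we may assume $1<x<y$, by symmetry. Then $P\ge B\ge Ay/x$. So $k_f\le9y^2/B^2\le9xy/(AB)$, which again proves (15).

**Composition.** Delete all identity layers. Let $j$ be the first index for which $g_j'$ vanishes in $(s,t)$. Put $A_j=0$ and
$$A_\ell=\frac{g_\ell'(s)g_\ell'(t)}{(g_\ell(s)-g_\ell(t))^2}\qquad(0\le\ell<j).$$
For $1\le\ell\le j$, we have $g'_{\ell-1}(s)g'_{\ell-1}(t)>0$ and
$$A_{\ell-1}-A_\ell=g'_{\ell-1}(s)\,g'_{\ell-1}(t)\,k_{f_\ell}\big(g_{\ell-1}(s),g_{\ell-1}(t)\big).$$
Write $q_\ell=(Q_{f_\ell}\circ g_{\ell-1})(g'_{\ell-1})^2\ge0$. By (3), $Q_g$ is the sum of the $q_\ell$ over all layers. Summing the identity above, and applying (15) and Cauchy–Schwarz, gives
$$\frac1{(t-s)^2}=A_0\le3\sum_{\ell\le j}\sqrt{q_\ell(s)q_\ell(t)}\le3\sqrt{Q_g(s)Q_g(t)}.\qquad∎$$
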